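# MINIMUM INCREMENTAL CODING LENGTH IN ARBITRARY DIMENSION, AND ITS OPTIMALITY BEYOND GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright, Ma, Tao, Lin and Shum showed that, for fixed dimension and distortion, classification by minimum incremental coding length (MICL) converges to a regularized Gaussian rule with a reward for dimension. We replace this limit by a finite-sample expansion with absolute constants, valid for every dimension, every distortion and every distribution with two moments. Its leading term contains a new factor $\rho\approx1+n/m$, where $n$ is the dimension and $m$ the class size. Its error is governed by a Lindeberg quantity, and we give matching lower bounds. We then determine the limit of kernel MICL for Fourier kernels with eigenvalue decay $i^{-1/\alpha}$, $0<\alpha\le1$. For balanced classes, it attains the Bayes risk for all class densities (of finite entropy, if $\alpha=1$) if and only if $\alpha\rho\to1$.

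**Key words.** Classification, Lossy Coding, Effective Dimension, Leverage Scores, Bayes Consistency.

## 1. Introduction.

Consider $K$ classes with priors $\pi_j$, and a set $\mathcal X_j\subset\mathbb R^n$ of $m_j\ge2$ independent samples from each. We treat the class sizes as given and measure code length in nats. A set $\mathcal X$ of $m$ points, with sample mean $\hat\mu$ and unbiased sample covariance $\hat\Sigma$, has lossy coding length

$$L_\varepsilon(\mathcal X)=\frac{m+n}{2}\ln\det\Big(I+\frac n{\varepsilon^2}\hat\Sigma\Big)+\frac n2\ln\Big(1+\frac{|\hat\mu|^2}{\varepsilon^2}\Big).$$

The MICL classifier of Wright et al. [16] is

$$\hat y(x)=\arg\min_j\ \delta L_j(x)-\ln\pi_j,\qquad \delta L_j(x)=L_\varepsilon(\mathcal X_j\cup\{x\})-L_\varepsilon(\mathcal X_j).\tag{1.1}$$

Put $\lambda=\varepsilon^2/n$. For a class with mean $\mu$ and covariance $\Sigma$, define

$$H=\ln\det(I+\Sigma/\lambda),\quad D=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1},\quad q(x)=(x-\mu)^T(\Sigma+\lambda I)^{-1}(x-\mu).$$

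The main theorem of [16] (Theorem 3.1 there) fixes $n$, $\varepsilon$ and the distributions, and identifies the limit of the rule (1.1) through

$$\delta L(x)\longrightarrow\tfrac12H+\tfrac12\big(q(x)-D\big).\tag{1.2}$$

With fourth moments the rate is $m^{-1/2}$, with a constant depending on the problem. If $\varepsilon\to0$ more slowly than $m^{-1/4}$, MICL is asymptotically optimal for nonsingular Gaussian classes.

### 1.1. Issues with the Fixed-Dimension Limit.

MICL is intended for data whose dimension is large compared with the sample, and (1.2) does not describe that situation. Nor does it yield optimality for general distributions. For that one needs a kernel whose feature dimension grows with the sample. Such features have strongly dependent coordinates, and their quadratic forms need not concentrate.

### 1.2. Contributions of this Paper.

We prove a version of (1.2) for all $m$, $n$ and $\varepsilon$, with no assumption beyond two moments (Theorem 3.1), and derive the corresponding statement about decisions (Theorem 3.2). The rule of [16] needs a correction once $n/m$ does not vanish. For bounded $\|\Sigma\|/\lambda$, a Lindeberg condition is necessary and sufficient for the three terms of (1.2) to remain accurate (Theorem 3.3). Finally, we extend asymptotic optimality from Gaussians to arbitrary densities, and determine exactly which members of a family of kernel MICL classifiers achieve it (Theorem 4.1).

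### 1.3. Organization of this Paper.

Section 2 introduces the quantities involved and then discusses related work. Section 3 treats general distributions, and Section 4 treats kernels. The proofs are in the appendices.

## 2. Basic Ideas and Notation.

### 2.1. An Exact Formula for the Increment.

Fix one class, with samples $X_1,\dots,X_m$. For $S\succeq0$ and $t>0$, let

$$H_t(S)=\ln\det(I+S/t),\qquad D_t(S)=\operatorname{tr}S(S+tI)^{-1}.$$

Both are increasing and concave in $S$, and $H_\lambda=\int_\lambda^\infty D_t\,dt/t$.

Let $S=\sum_i(X_i-\hat\mu)(X_i-\hat\mu)^T$ and $v=x-\hat\mu$. Adding $x$ changes the sample mean and covariance to

$$\hat\mu'=\hat\mu+\frac v{m+1},\qquad \hat\Sigma'=\frac Sm+\frac{vv^T}{m+1}.$$

Put $\hat q(x)=v^T(S/m+\lambda I)^{-1}v$ and $f(u)=\frac12\ln(\varepsilon^2+|u|^2)$, and define

$$\hat H=H_\lambda(\hat\Sigma),\qquad \hat D=(m+1)\big(\hat H-H_\lambda(S/m)\big),$$

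$$\hat Q(x)=(m+1)\ln\Big(1+\frac{\hat q(x)}{m+1}\Big),\qquad \hat M(x)=(m+1)\big(f(\hat\mu')-f(\hat\mu)\big).$$

The rank-one determinant identity gives $H_\lambda(\hat\Sigma')-\hat H=(\hat Q-\hat D)/(m+1)$. Therefore

$$\delta L(x)=\frac12\hat H+\frac\rho2\big(\hat Q(x)-\hat D\big)+(\rho-1)\hat M(x),\qquad \rho=1+\frac n{m+1}.\tag{2.1}$$

We will compare this with

$$\delta L^*(x)=\frac12H+\frac\rho2\big(q(x)-D\big)+(\rho-1)M(x),\qquad M(x)=\frac{\mu^T(x-\mu)}{\varepsilon^2+|\mu|^2}.\tag{2.2}$$

Setting $\rho=1$ gives back (1.2).

### 2.2. A Lindeberg Quantity.

Let $X$ be a new sample from the class, and let $q_t$ denote $q$ with $t$ in place of $\lambda$. Inside expectations, $q$ means $q(X)$, so $\mathbb Eq=D$. Define

$$h(s)=s\min\Big\{1,\frac{1+s}m\Big\},\qquad \Lambda_t=\mathbb Eh(q_t(X)),\qquad \Lambda=\Lambda_\lambda,\qquad \bar\Lambda=\int_\lambda^\infty\Lambda_t\frac{dt}t.$$

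For $0\le c\le1$ we have $c^2h(s)\le h(cs)\le ch(s)$. In particular, $h(s+s')\le4h(s)+4h(s')$. For $t\ge\lambda$ we have $\frac\lambda tq\le q_t\le\frac{\|\Sigma\|+\lambda}{\|\Sigma\|+t}q$. It follows that

$$\frac Dm\le\Lambda\le D,\qquad \frac\Lambda2\le\bar\Lambda\le\Lambda\big(1+\ln(1+\|\Sigma\|/\lambda)\big).\tag{2.3}$$

The cost of coding the mean is controlled by $\beta=\operatorname{tr}\Sigma/(\varepsilon^2+|\mu|^2)$.

To describe the fluctuations, put $\Psi=\Sigma+\lambda I$ and $z=\Psi^{-1/2}(X-\mu)$. Define $z_i$ from $X_i$ in the same way, and let $\bar z$ be their average. Set

$$B=\mathbb Ezz^T\prec I,\qquad G=\frac1m\sum_iz_iz_i^T-B,$$

$$U=\rho\Big(z^T\bar z+\tfrac12\operatorname{tr}\big[(zz^T-B)G\big]\Big)+\frac{\rho-1}2\operatorname{tr}G.$$

Given $X$, the variable $U$ is an average of $m$ independent centered terms.

### 2.3. Relationship to Existing Results.

Regularized discriminant analysis has been studied for Gaussian classes with $n$ proportional to $m$ [6]. Deterministic equivalents for sample resolvents are known under independence or concentration hypotheses [4, 9, 10]. Those works allow $D$ to be comparable to $m$. We study the range in which the population quantities themselves are accurate, and use no such hypotheses.

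The function $q$ is a centered ridge leverage score, or inverse regularized Christoffel function. Uniform estimates for empirical Christoffel functions involve the largest leverage and a logarithmic factor [15]. Mourtada and Rosasco [11] bound the *mean* of the empirical leverage for bounded data, using exchangeability and concavity. We borrow that argument. We combine it with a one-sided pointwise inequality to obtain an $L^1$ expansion for unbounded data. Passing from a one-sided bound and an integral to $L^1$ convergence is Scheffé's device, applied to Christoffel functions by Simon [13].

The work closest to Section 4 is that of Pauwels, Bach and Vert [12]. For Sobolev kernels, corresponding to $\alpha<1$, they show that population leverage is asymptotically proportional to $p(x)^{\alpha-1}$ at points where a bounded density $p$ is positive and continuous. We need empirical quantities, the log-determinant, merely integrable densities, and the endpoint $\alpha=1$. Classification by Christoffel functions appears in [8], and a different connection between kernel and Shannon entropies in [1]. Our use of the Golden–Thompson inequality follows the semiclassical bound in [14]. Differentiating a limit of concave log-determinants is a method used in [2].

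## 3. Analysis of MICL for Arbitrary Distributions.

An example to keep in mind is the uniform distribution on the standard basis of $\mathbb R^n$, with $\varepsilon=1$. Here $q(X)=D=(n-1)/2$. The squared norm of the first half of the coordinates of $z$ is close to either $0$ or $D$, so quadratic forms do not concentrate. The results below nevertheless apply, and give relative accuracy as soon as $m/n\to\infty$.

### 3.1. Finite-Sample and Asymptotic Behavior.

**THEOREM 3.1 (Finite-Sample MICL).** *There is an absolute constant $C$ such that, for all $n\ge1$, $m\ge2$, $\varepsilon>0$, all distributions with finite second moments, and all $0<\theta\le m$,*

$$\mathbb P\Big[\,|\delta L(X)-\delta L^*(X)+U|>\rho\theta\,\Big]\le\frac C\theta\Big(\bar\Lambda+\frac n{m+n}\cdot\frac{\beta+\sqrt\beta}{\sqrt m}\Big)+\frac{C\beta}m.\tag{3.1}$$

*For $\theta\le1$, one may replace $\bar\Lambda$ by $\Lambda$. Moreover, $\mathbb E|U|\le C\rho\,\Theta(\tau)$ for every $\tau>0$, where*

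$$\Theta(\tau)=\sqrt{\frac{(1+D)\big(D+\mathbb E[q^2;q\le\tau]\big)}m}+\mathbb E[q;q>\tau],\qquad \Theta(m)\le3\sqrt{(1+D)\Lambda}.$$

The proof is in Appendix A. As an illustration, suppose that $1\le D=o(m)$, that $\mathbb Eq^2=O(D^2)$, and that $\beta$ and $\|\Sigma\|/\lambda$ are bounded. Then

$$\delta L(X)-\delta L^*(X)=\rho D\cdot O_P\big(\sqrt{D/m}\big),$$

however large $n$ is.

Now let the dimension, distortion and distributions vary along a sequence, with $K$ fixed. Let $(X,Y)$ be a test pair with $\mathbb P[Y=j]=\pi_j$. Let $y^*(x)$ minimize $\delta L_j^*(x)-\ln\pi_j$, and let $\operatorname{gap}(x)$ be the difference between the two smallest values. Put

$$s=1+\max_jD_j+\max_{j,l}|H_j-H_l|,\qquad \eta_j=\sup_{|u|=1}\mathbb Eh\big((u^Tz)^2\big),$$

where $h$ and $z$ are those of class $j$. For instance, $\eta_j\to0$ if $\sup_{|u|=1}\mathbb E(u^Tz)^4=o(m_j)$.

**THEOREM 3.2 (Asymptotic MICL in Arbitrary Dimension).** *Assume that the priors and the ratios $m_j/m_l$ are bounded away from zero, and that for each $j$,*

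$$s=o(m_j),\qquad \bar\Lambda_j=o(s),\qquad \eta_j\to0,\qquad \mathbb E|X-\mu_j|^2=O(\varepsilon^2+|\mu_j|^2).$$

*Then, for every $c>0$,*

$$\mathbb P\big[\hat y(X)\ne y^*(X),\ y^*(X)=Y,\ \operatorname{gap}(X)\ge c\rho_1s\big]\to0.$$

Conditioning on $X$ shows that MICL agrees with $y^*$, apart from an event of vanishing probability, wherever $y^*$ has such a gap and its label has posterior probability at least $c$.

Formula (2.1) also removes the restriction $\varepsilon=\omega(m^{-1/4})$ of [16], for convergence in probability. For a fixed nonsingular distribution, $\hat\Sigma$ lies between $(1\pm o(1))\Sigma$. Hence $\hat H-H$, $\hat D-D$ and $\hat Q(x)-q(x)$ vanish uniformly in $\lambda$. The mean term is at most $n|\ln(|\hat\mu'|/|\hat\mu|)|$ in absolute value, and this vanishes because $m|\hat\mu|\to\infty$ in probability. Thus every sequence $\varepsilon\to0$ gives the Gaussian maximum a posteriori rule.

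### 3.2. Sharpness.

**THEOREM 3.3 (Lower Bounds).**

*(a) For every distribution with finite second moments,*

$$\Lambda/12-4D/m\le H-\mathbb E\hat H\le C\bar\Lambda.$$

*(b) Let $m\to\infty$, with $D\ge1$ and $\|\Sigma\|/\lambda$ bounded. Then $\hat H-H$, $\hat D-D$ and $\hat Q(X)-q(X)$ are all $o_P(D)$ if and only if*

$$\mathbb E[q;\ q>\delta m]=o(D)\quad\text{for every }\delta>0.\tag{3.2}$$

*(c) In the example opening this section, if $n\to\infty$ and $m/n\to\infty$, then*

$$8\sqrt m\,n^{-3/2}\big(\delta L(X)-\delta L^*(X)\big)\Rightarrow\mathcal N(0,1).$$

In (c), $n^{3/2}/\sqrt m$ has the order of $\sqrt{D\Lambda}$, so the rate in Theorem 3.1 is attained. Theorems 3.2 and 3.3 are proved in Appendix B.

## 4. Kernel MICL and Bayes Optimality.

Let the classes have fixed priors $\pi_j>0$ and fixed densities $p_j$ on $[0,1]^d$. Densities on $\mathbb R^d$ can be brought to this form by a change of variables. Fix $0<\alpha\le1$. If $\alpha=1$, assume $\int p_j\ln(2+p_j)<\infty$. If $\alpha<1$, the densities are arbitrary.

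Consider the kernel

$$k(x,x')=\sum_{\omega\in\Omega}a_\omega\cos\big(2\pi\omega^T(x-x')\big),\qquad a_\omega=(1+|\omega|)^{-d/\alpha},$$

where $\Omega=\{\omega\in\mathbb Z^d:|\omega|\le W\}$. Its feature map $\psi$ has dimension $n=|\Omega|$. As in [16, Appendix D], kernel MICL is (1.1) applied to $\psi(x)$.

Let $T=v_d\lambda^{-\alpha}$, where $v_d$ is the volume of the unit ball. We take limits in which

$$n\to\infty,\qquad \ln n=o(T),\qquad T=o(n),\qquad 1+n/m_j\to\rho_j<\infty.\tag{4.1}$$

In this section $\rho_j$ denotes the limiting value. Define $\varphi$ on $[0,\infty)$ by

$$\varphi(1)=\varphi'(1)=0,\qquad \varphi''(s)=-bs^{\alpha-2},\qquad b=\int_0^\infty\frac{du}{(1+u^{1/\alpha})^2},$$

and put $\Phi(p)=\int\varphi(p(x))\,dx$. Explicitly, $\varphi'(s)=b(s^{\alpha-1}-1)/(1-\alpha)$ for $\alpha<1$, and $\varphi'(s)=-\ln s$ for $\alpha=1$.

**THEOREM 4.1 (Asymptotic Kernel MICL).** *Assume (4.1), and put $c_T=\sum_{\omega\in\Omega}\ln(1+a_\omega/\lambda)$. For a test point $X$ drawn from the mixture of the classes,*

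$$\frac{2\,\delta L_j(\psi(X))-c_T}T\ \longrightarrow\ \rho_j\,\varphi'(p_j(X))+(1-\alpha\rho_j)\,\Phi(p_j)\tag{4.2}$$

*in probability. The limit is $+\infty$ where $p_j(X)=0$. Suppose further that the priors are equal and that all $\rho_j$ equal $\rho$.*

*(a) If $\alpha\rho=1$, the error probability of kernel MICL converges to the Bayes risk.*

*(b) If $\alpha\rho\ne1$, this fails for a pair of smooth positive densities.*

The proof is in Appendix C. Two cases deserve mention.

Take $\alpha=1/2$, any fixed $\varepsilon$, and $n\sim m_j$. Then (4.1) holds, and the unmodified criterion is Bayes consistent for all densities with equal priors. The rule (1.2), applied to the same features, would retain the term $\frac12\Phi(p_j)$ and be inconsistent. The factor $\rho$ therefore changes the conclusion.

Take instead $\alpha=1$ and $n=o(m_j)$. The limit in (4.2) is then $-\ln p_j(X)$, the Shannon code length for the true density. In this case, multiplying the label cost by $T/2$ gives Bayes consistency for arbitrary priors. For $\alpha<1$ and $n=o(m_j)$, the limit is an affine function of the Tsallis score [5].

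## 5. Discussion.

The dimension reward in MICL has weight $\rho$, whereas the volume term has weight one. For the kernels of Section 4, the class-dependent part of $D$ is asymptotically $\alpha$ times that of $H$. These parts cancel when $\alpha\rho=1$, leaving a decreasing function of the class density.

Our limits hold in probability, whereas (1.2) holds almost surely. The equivalence in Theorem 3.3(b) concerns the three terms separately and does not exclude cancellation in their sum. When $\|\Sigma\|/\lambda$ is unbounded, the bounds in Theorem 3.3(a) can differ by the logarithm in (2.3). We do not identify the behavior when $D$ is comparable to $m$.

## Appendix A. Proof of Theorem 3.1.

The following lemma requires no control of the smallest sample eigenvalue.

**LEMMA A.1.** *Let $m\ge1$, and put*

$$\ell=\frac{m\hat q(X)}{m+1+\hat q(X)},\qquad V=2z^T\bar z+z^TGz.$$

*Then $\mathbb E\ell=\mathbb ED_\lambda(\hat\Sigma')\le D$, $\ \mathbb E|\ell-q+V|\le10\Lambda$, and $\mathbb E\ell^2\le Cm\Lambda$.*

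*Proof.* The Sherman–Morrison formula gives $v^T(\hat\Sigma'+\lambda I)^{-1}v=\frac{m+1}m\ell$. Since $X-\hat\mu'=\frac m{m+1}v$,

$$(X-\hat\mu')^T(\hat\Sigma'+\lambda I)^{-1}(X-\hat\mu')=\frac m{m+1}\ell.$$

The corresponding forms for the $m+1$ points are exchangeable and sum to $mD_\lambda(\hat\Sigma')$. Hence $\mathbb E\ell=\mathbb ED_\lambda(\hat\Sigma')$, which is at most $D$ by concavity.

Put $r=\ell-q+V$. Since $\mathbb EV=0$, we have $\mathbb Er\le0$, so $\mathbb E|r|\le2\mathbb Er_-$. Centering at $\mu$ can only increase a scatter matrix, and $\lambda\Psi^{-1}=I-B$. Thus

$$A:=\Psi^{-1/2}(\hat\Sigma'+\lambda I)\Psi^{-1/2}\preceq I+G+zz^T/m.$$

With $w=z-\bar z$, this gives

$$\frac{m+1}m\ell=w^TA^{-1}w\ge2z^Tw-z^TAz\ge q-V-\frac{q^2}m.$$

Therefore $r\ge-(q^2+\ell)/m$. Also $\ell\ge0$ and $z^TGz\ge-q$, so $r\ge-2q-2|z^T\bar z|$.

Use the first bound on $\{q\le m\}$ and the second on $\{q>m\}$. Since $\mathbb E[(z^T\bar z)^2\mid z]\le q/m$,

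$$\mathbb Er_-\le\mathbb E[q^2/m;q\le m]+D/m+4\mathbb E[q;q>m]\le5\Lambda.$$

Finally, $\ell\le m$ and $\ell\le2q+2|z^T\bar z|+|r|$. Consequently

$$\ell^2/m\le C\big(\min\{q,q^2/m\}+(z^T\bar z)^2/m+|r|\big),$$

whose expectation is at most $C\Lambda$. □

We now treat the terms of (2.1) in turn.

*Quadratic term.* We have $\hat Q=-(m+1)\ln(1-\ell/m)\ge\ell$. If $\ell\le m/2$, then $\hat Q-\ell\le(\ell+2\ell^2)/m$. Otherwise $m\le4\ell^2/m$. Lemma A.1 therefore gives

$$\mathbb E\min\{|\hat Q-q+V|,m\}\le C\Lambda.\tag{A.1}$$

*Dimension and volume terms.* Apply the lemma with $m-1$ in place of $m$ and $t$ in place of $\lambda$. The change in $m$ at most doubles $\Lambda_t$, so $0\le D_t(\Sigma)-\mathbb ED_t(\hat\Sigma)\le20\Lambda_t$. Integration yields

$$0\le H-\mathbb E\hat H\le20\bar\Lambda.\tag{A.2}$$

Let $G'=\Psi^{-1/2}(\hat\Sigma-\Sigma)\Psi^{-1/2}$, which has mean zero. By concavity, the remainders

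$$H+\operatorname{tr}G'-\hat H\qquad\text{and}\qquad D+\operatorname{tr}[(I-B)G']-D_\lambda(\hat\Sigma)$$

are nonnegative. Their $L^1$ norms thus equal their means, which are at most $20\bar\Lambda$ and $20\Lambda$.

The matrix $G'-G=(G+B-m\bar z\bar z^T)/(m-1)$ has expected trace norm at most $2D/(m-1)$. Each eigenvalue $a$ of $\hat\Sigma(\hat\Sigma+\lambda I)^{-1}$ contributes $-(m+1)\ln(1-a/m)$ to $\hat D$, and this lies between $a$ and $\frac{m+1}{m-1}a$. Using (2.3), we conclude that

$$\mathbb E|\hat H-H-\operatorname{tr}G|\le C\bar\Lambda,\qquad \mathbb E\big|\hat D-D-\operatorname{tr}[(I-B)G]\big|\le C\Lambda.\tag{A.3}$$

*Mean term.* Put $\kappa^2=\varepsilon^2+|\mu|^2$ and $\zeta=|\hat\mu-\mu|+|v|/(m+1)$. Then $\mathbb E|v|^2\le2\beta\kappa^2$ and $\mathbb E\zeta^2\le C\beta\kappa^2/m$.

On the ball of radius $\kappa/2$ about $\mu$, the Hessian of $f$ has norm at most $4/\kappa^2$. If $\zeta\le\kappa/2$, the mean value theorem gives $|\hat M-M|\le4\zeta|v|/\kappa^2+\zeta/\kappa$. Hence

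$$\mathbb P[\zeta>\kappa/2]\le\frac{C\beta}m,\qquad \mathbb E\big[|\hat M-M|;\ \zeta\le\kappa/2\big]\le C\frac{\beta+\sqrt\beta}{\sqrt m}.\tag{A.4}$$

This argument applies to any independent test point, provided $\beta\kappa^2$ bounds both $\operatorname{tr}\Sigma$ and $\mathbb E|X-\mu|^2$.

The linear terms in (A.1) and (A.3) contribute

$$\tfrac12\operatorname{tr}G-\tfrac\rho2\big(V+\operatorname{tr}[(I-B)G]\big)=-U$$

to (2.1). Markov's inequality now proves (3.1).

*Fluctuation term.* Write $G=G_1+G_2$, where $G_1$ is the centered average of $z_iz_i^T1\{|z_i|^2\le\tau\}$. Since $B\preceq I$, we have $\mathbb E|z^TG_2z|\le2\mathbb E[q;q>\tau]$. Given $z$, the variance of $z^TG_1z$ is at most

$$\frac qm\,\mathbb E\big[(z^Tz_1)^2|z_1|^2\,1\{|z_1|^2\le\tau\}\mid z\big].$$

Cauchy–Schwarz in $z$ gives $\mathbb E|z^TG_1z|\le(D\,\mathbb E[q^2;q\le\tau]/m)^{1/2}$.

The variable $\operatorname{tr}BG$ is the conditional mean of $z^TGz$ given the training set, so it satisfies the same $L^1$ bound. The same splitting applies to $\operatorname{tr}G$, and $\mathbb E|z^T\bar z|\le\sqrt{D/m}$. Thus

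$$\mathbb E|V|+\mathbb E|\operatorname{tr}G|+\mathbb E|\operatorname{tr}BG|\le C\Theta(\tau).\tag{A.5}$$

This bounds $\mathbb E|U|$. The bound on $\Theta(m)$ follows from (2.3).

*The case $\theta\le1$.* Take $\tau=m$. Then $\mathbb E\|G_1\|_F^2\le\Lambda$ and $\mathbb E\|G'-G_1\|_F\le6\Lambda$, so $\mathbb P[\|G'\|_F>\sqrt\theta/2]\le C\Lambda/\theta$. Off this event,

$$H+\operatorname{tr}G'-\hat H=\operatorname{tr}G'-\ln\det(I+G')\le\|G'\|_F^2\le\theta/4.$$

This remainder was the only place where $\bar\Lambda$ was needed. □

## Appendix B. Proofs of Theorems 3.2 and 3.3.

*Proof of Theorem 3.2.* The hypotheses give $\Theta_l(m_l)=o(s)$ and $\beta_l=O(1)$ for every class $l$. By (A.3)–(A.5), the errors in $\hat H_l$, $\hat D_l$ and $\hat M_l(X)$ are $o_P(s)$. Also $M_l(X)=O_P(1)$.

Condition on $Y=j$. Since $q_j(X)=O_P(s)$, Theorem 3.1 gives

$$\delta L_j(X)=\delta L_j^*(X)+o_P(\rho_1s)=H_j/2+O_P(\rho_1s).$$

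For another class $l$, write $\Psi_l^{-1/2}(X-\mu_l)=\sqrt{q_l}\,u$ with $|u|=1$. In the notation of that class, $\Psi^{-1/2}(S/m+\lambda I)\Psi^{-1/2}\preceq I+G$. Cauchy–Schwarz therefore gives

$$\hat q_l\ge\frac{(\sqrt{q_l}-u^T\bar z)^2}{1+u^TGu}.$$

Given $X$, we have $\mathbb E(u^T\bar z)^2\le1/m_l$. Truncating $(u^Tz_i)^2$ at $m_l$ gives $\mathbb E|u^TGu|\le\sqrt{\eta_l}+2\eta_l$. We also have

$$\hat Q\ge a-a^2/(2m)\qquad\text{whenever }0\le a\le\hat q.\tag{B.1}$$

Thus $\hat Q_l\ge\min\{q_l,Rs\}-o_P(s)$ for every fixed $R$.

If $q_l\le Rs$, it follows that $\delta L_l\ge\delta L_l^*-o_P(\rho_1s)$. A gap of $c\rho_1s$ in favor of $j$ is then overturned with vanishing probability. If $q_l>Rs$, then $\delta L_l-\delta L_j\ge\frac12\rho_ls(R-O_P(1))$, where the asymptotic bound on the $O_P(1)$ term does not depend on $R$. The label costs are bounded, so letting $R\to\infty$ finishes the proof. □

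*Proof of Theorem 3.3.* (a) The upper bound is (A.2). For the lower bound, $G'\preceq G+(G+B)/(m-1)$ and concavity give

$$\mathbb E\hat H-H\le\mathbb E\ln\det(I+G)+\frac{\mathbb E\operatorname{tr}[(I+G)^{-1}(G+B)]}{m-1}.$$

The trace is $D_\lambda$ of the sample second moment about $\mu$, so its mean is at most $D$.

Let $F_i=\mathbb E\ln\det\big(I+m^{-1}\sum_{l\le i}(z_lz_l^T-B)\big)$. Then $F_0=0$, and $F_i$ is nonincreasing by Jensen's inequality. For $1\le i\le m/2$, put

$$A=I-\frac imB+\frac1m\sum_{l<i}z_lz_l^T,\qquad a=\frac{z_i^TA^{-1}z_i}m.$$

We have $A\succeq I/2$ and $\mathbb EA\preceq I$. With $\chi(a)=a-\ln(1+a)$, the inequality $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ gives

$$F_{i-1}-F_i=\mathbb E\ln\det(I+A^{-1}B/m)-\mathbb E\ln(1+a)\ge\mathbb E\chi(a)-2D/m^2.$$

Convexity of the inverse gives $\mathbb E[a\mid z_i]\ge|z_i|^2/m$. On $[0,\infty)$, the function $\chi$ is increasing, convex, and at least $\frac14\min\{a,a^2\}$. Hence $\mathbb E\chi(a)\ge(\Lambda-D/m)/(4m)$. Summing over the $\lfloor m/2\rfloor\ge m/3$ indices proves (a).

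(b) For $0<\delta\le1$,

$$\delta\,\mathbb E[q;q>\delta m]\le\Lambda\le(\delta+1/m)D+\mathbb E[q;q>\delta m].$$

So (3.2) is equivalent to $\Lambda=o(D)$. If this holds, then $D=o(m)$, because Jensen's inequality gives $\Lambda\ge D^2/(m+D)$. Sufficiency follows from (2.3), (A.1), (A.3) and (A.5).

Conversely, $H-\hat H\le H\le(1+\|\Sigma\|/\lambda)D$. If $\hat H-H=o_P(D)$, bounded convergence gives $\mathbb E(H-\hat H)_+=o(D)$. Part (a) then gives $\Lambda=o(D)$.

(c) Here $z^Tz_i=\frac12(n1\{X_i=X\}-1)$ and $\operatorname{tr}G=\operatorname{tr}BG=0$. If $N$ counts the training points equal to $X$, substitution gives

$$U=\rho\,\frac{n(n+2)}8\Big(\frac Nm-\frac1n\Big),\qquad N\sim\mathrm{Bin}(m,1/n).$$

Also $\rho\to1$, $\beta\le1$ and $\bar\Lambda=O(n^2/m)=o(n^{3/2}/\sqrt m)$. Apply (3.1) and the binomial central limit theorem. □

## Appendix C. Proof of Theorem 4.1.

Constants may now depend on $d$ and $\alpha$. We identify the cube with the torus.

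Let $e(x)\in\mathbb R^n$ list the real orthonormal trigonometric functions with frequencies in $\Omega$, so that $\psi=\operatorname{diag}(\sqrt{a_\omega})\,e$. Put $\Delta_\omega=\lambda/a_\omega$ and $\Delta=\operatorname{diag}(\Delta_\omega)$. For integrable $p\ge0$, define

$$A_p=\int p\,ee^T+\Delta,\qquad J_p(x)=e(x)^TA_p^{-1}e(x),\qquad \xi_p=\frac{J_p-J_1}T,$$

$$\Phi_T(p)=\frac1T\Big[\ln\det A_p-\ln\det A_1-J_1\Big(\int p-1\Big)\Big].$$

For a constant $c$, the function $J_c=\sum_\Omega(c+\Delta_\omega)^{-1}$ does not depend on $x$. The functional $\Phi_T$ is concave, with gradient $\xi_p$. Since $\Phi_T(1)=0$ and $\xi_1=0$, it is nonpositive.

The number of $\omega$ with $\Delta_\omega^\alpha\le u$ is at most $CTu$ for all $T,u>0$. Under (4.1), it is asymptotic to $Tu$ for fixed $u$. By integrating over level sets, every nonnegative, decreasing, integrable $g$ on $(0,\infty)$ satisfies

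$$\frac1T\sum_\omega g(\Delta_\omega^\alpha)\le C\int g,\qquad \frac1T\sum_\omega g(\Delta_\omega^\alpha)\to\int g.\tag{C.1}$$

This holds whether the sum is over $\Omega$ or $\mathbb Z^d$.

Let $\varphi_T(s)$ be the value of $\Phi_T$ at the constant $s$. With $\chi(a)=a-\ln(1+a)$,

$$\varphi_T(s)=-\frac1T\sum_\Omega\chi\Big(\frac{s-1}{1+\Delta_\omega}\Big),\qquad \varphi(s)=-\int_0^\infty\chi\Big(\frac{s-1}{1+u^{1/\alpha}}\Big)du.$$

The second identity follows by differentiating twice. By (C.1),

$$C\varphi\le\varphi_T\le0,\qquad \varphi_T\to\varphi\ \text{ pointwise on }[0,\infty).\tag{C.2}$$

**LEMMA C.1.** *Let $p\ge0$ be integrable, with $\int p\ln(2+p)<\infty$ if $\alpha=1$. Under (4.1),*

$$\Phi_T(p)\to\Phi(p),\qquad \int_{\{p>0\}}p\,|\xi_p-\varphi'(p)|\to0.$$

*Moreover, $\int p|\xi_p|\le C_p$ for all $\lambda>0$ and all $W$.*

*Proof. Step 1: a lower bound.* We use two matrix inequalities. Jensen's operator inequality [7] gives $\int(\ln g)ee^T\preceq\ln\int g\,ee^T$ when $g$ is bounded above and away from zero, because $\int ee^T=I$. The Golden–Thompson inequality [3] states that $\operatorname{tr}\exp(E+F)\le\operatorname{tr}(\exp E\exp F)$ for symmetric $E,F$.

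For bounded $p$, take $g=\exp(-tp)$. Since $\operatorname{tr}\exp$ is monotone,

$$\operatorname{tr}\exp(-tA_p)\le\operatorname{tr}\Big[\Big(\int g\,ee^T\Big)\exp(-t\Delta)\Big]=\int\sum_\Omega\exp\big(-t(p(x)+\Delta_\omega)\big)dx.$$

The formula $\ln a=\int_0^\infty(\exp(-t)-\exp(-ta))\,dt/t$ yields $\ln\det A_p\ge\int\sum_\Omega\ln(p+\Delta_\omega)$. Monotone convergence removes the boundedness assumption. Thus

$$\Phi_T(p)\ge\int\varphi_T(p(x))\,dx.\tag{C.3}$$

*Step 2: continuous positive $p$.* Fix $x$, put $c=p(x)$, and let $g(y)=e(y)^TA_c^{-1}e(x)$. With $E=A_p-A_c$,

$$A_p^{-1}=A_c^{-1}-A_c^{-1}EA_c^{-1}+A_c^{-1}EA_p^{-1}EA_c^{-1}.$$

Since $A_p\succeq(\min p)I$, Bessel's inequality gives

$$|J_p(x)-J_c|\le C_p\int|p(y)-p(x)|\,g(y)^2dy.\tag{C.4}$$

As a function of $y-x$, the function $g$ has Fourier coefficients $g_\omega1_\Omega(\omega)$, where $g_\omega=(c+\Delta_\omega)^{-1}$. By (C.1), $\sum g_\omega^2=O(T)$ and $\sum_{\omega\notin\Omega}g_\omega^2=o(T)$, uniformly for $c\ge\min p$. Lattice neighbors satisfy $|g_\omega-g_{\omega'}|\le Cg_\omega/(1+|\omega|)$. Parseval's identity now gives, for each coordinate $l$,

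$$\int\big(1-\cos2\pi(y_l-x_l)\big)g(y)^2dy\le C\sum_\omega\frac{g_\omega^2}{(1+|\omega|)^2}+o(T)=o(T).$$

For every $\delta>0$, uniform continuity gives

$$|p(y)-p(x)|\le\delta+C_{p,\delta}\sum_l\big(1-\cos2\pi(y_l-x_l)\big).$$

Hence (C.4) is $o(T)$, uniformly in $x$. By concavity, $(J_c-J_1)/T=\varphi_T'(c)$ converges to $\varphi'(c)$ locally uniformly. So $\xi_p\to\varphi'(p)$ uniformly.

Along the segment from $1$ to $p$ the gradients are uniformly bounded, since $J_p$ is decreasing in $p$. Integrating along it gives $\Phi_T(p)\to\Phi(p)$.

*Step 3: general $p$.* For continuous positive $\tilde p$, concavity and Step 2 give

$$\limsup\Phi_T(p)\le\int\big[\varphi(\tilde p)+\varphi'(\tilde p)(p-\tilde p)\big].$$

By bounded almost-everywhere approximation, this also holds for $\tilde p=\min\{R,\max\{p,1/R\}\}$ with $R>1$. The integrand then lies between $\varphi(p)$ and $0$, and tends to $\varphi(p)$ as $R\to\infty$. Thus $\limsup\Phi_T(p)\le\Phi(p)$. The matching lower bound follows from (C.2) and (C.3).

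*Step 4: the gradient.* Let $0<\theta\le1/2$, and let $\sigma(x)\in\{-1,1\}$ be measurable, possibly depending on $T$ and $W$. Concavity and (C.3) give

$$\theta\int\sigma p\,\xi_p\ge\int\varphi_T\big((1+\theta\sigma)p\big)-\Phi_T(p).\tag{C.5}$$

By (C.2), both functions $\varphi_T((1\pm\theta)p)$ converge in $L^1$. Step 3 and Taylor's formula therefore bound the right side below by

$$\theta\int\sigma p\,\varphi'(p)-C\theta^2\int p^\alpha-o(1),$$

uniformly in $\sigma$. Choosing $\sigma=\operatorname{sign}(\varphi'(p)-\xi_p)$ gives $\limsup\int p|\xi_p-\varphi'(p)|\le C\theta\int p^\alpha$. Let $\theta\to0$.

For the last assertion, take $\theta=1/2$ and $\sigma=-\operatorname{sign}\xi_p$ in (C.5), and use $\Phi_T\le0$ and $\varphi_T\ge C\varphi$. □

We now prove the theorem. Fix a class with density $p$, and until further notice draw $X$ from $p$.

*Population terms.* The features have constant squared norm $k_0=\sum_\Omega a_\omega=O(\ln n)$. With $\Sigma^\circ=\Sigma+\mu\mu^T$,

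$$J_p=\psi^T(\Sigma^\circ+\lambda I)^{-1}\psi,\qquad H_\lambda(\Sigma^\circ)=c_T+T\Phi_T(p).$$

For any vector $g$,

$$2g^T\psi-g^T(\Sigma^\circ+\lambda I)g=\big[2g^T(\psi-\mu)-g^T\Psi g\big]+\big[2g^T\mu-(g^T\mu)^2\big]\le q+1.\tag{C.6}$$

So $J_p\le q+1$. Since $\mathbb EJ_p=D_\lambda(\Sigma^\circ)\ge D$, it follows that $\mathbb E|q-J_p|\le2$. Also $0\le H_\lambda(\Sigma^\circ)-H\le\ln(1+k_0/\lambda)=o(T)$.

Lemma C.1 and the identity $s\varphi'(s)=\alpha\varphi(s)-b(s-1)$ now give

$$\frac{q-J_1}T\to\varphi'(p(X))\ \text{ in }L^1,\qquad \frac{D-J_1}T\to\alpha\Phi(p),\qquad \frac{H-c_T}T\to\Phi(p).\tag{C.7}$$

*Sampling error.* The $i$-th smallest $\Delta_\omega$ satisfies $\Delta_\omega^\alpha\ge i/(CT)$. Hence $(1+\Delta_\omega)^{-1}\le(CT/i)^{3/4}$, and $J_1\le CT^{3/4}n^{1/4}$ for every $\lambda$.

Choose $\tau=C'T^{3/4}n^{1/4}\ge2J_1$. Since $T=o(n)$ and $n=O(m)$, eventually $D\le\tau$, and

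$$\tau/T\to\infty,\qquad \tau^2/m=o(T),\qquad \tau^3/m=o(T^2).\tag{C.8}$$

On $\{q>\tau\}$ we have $q-J_1\ge q/2>\tau/2$. Uniform integrability in (C.7) gives $\mathbb E[q;q>\tau]=o(T)$. Consequently $\Theta(\tau)=o(T)$ and $\Lambda=o(T)$.

To bound $\bar\Lambda$, let $J_1^{(t)}$ denote $J_1$ at regularization $t\ge\lambda$. The preceding bounds and the last assertion of Lemma C.1, applied at $t$, give

$$\Lambda_t\le4h(J_1^{(t)})+4\mathbb E|q_t-J_1^{(t)}|=O(t^{-\alpha}+1),$$

uniformly in $t$. We also have $\Lambda_t\le\Lambda$ and $\Lambda_t\le k_0/t$. For every $R>1$, therefore,

$$\bar\Lambda\le\Lambda\ln R+O\big(TR^{-\alpha}+\ln(k_0/\lambda)+1\big).$$

This shows that $\bar\Lambda=o(T)$.

One feature is identically $1$. Thus $\beta\le k_0$, and $|M|,|\hat M|\le2\sqrt{k_0}=o(T)$ at every test point. Theorem 3.1 and (C.7) prove (4.2) for $X\sim p$. By absolute continuity, (4.2) also holds under the mixture on $\{p>0\}$.

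*Points where $p=0$.* Fix $0<\delta<1$. Put $g=A_{p+\delta}^{-1}e(x)$ and $g_x(y)=g^Te(y)$. Then $|g_x|\le J_\delta\le\tau/\delta$ and $\int g_x^2p\le\tau/\delta$. The centered variable

$$Z_x=\frac1m\sum_ig_x(X_i)^2-\int g_x^2p$$

has variance at most $(\tau/\delta)^3/m=o(T^2)$. Applying (C.6) to the empirical measure gives

$$1+\hat q\ge2g^Te(x)-g^T\Big(\frac1m\sum_ie(X_i)e(X_i)^T+\Delta\Big)g\ge J_{p+\delta}(x)-Z_x.$$

Lemma C.1, applied to $p+\delta$, shows that $\xi_{p+\delta}\to\varphi'(\delta)$ in measure on $\{p=0\}$. By (B.1) and (C.8), on that set

$$\hat Q\ge J_1+T\varphi'(\delta)-o_P(T).$$

The errors in $\hat H$ and $\hat D$ are $o_P(T)$ by (A.3) and (A.5). Since $\varphi'(\delta)\to\infty$ as $\delta\to0$, formula (2.1) completes the proof of (4.2).

*Decisions.* The label costs are $o(T)$. With probability tending to one, MICL therefore selects a minimizer of the right side of (4.2). If $\alpha\rho=1$, these are exactly the maximizers of $p_j(X)$, because $\varphi'$ is strictly decreasing. This proves (a).

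For (b), take $p_1=1$ and $p_2=1+\frac12\cos2\pi x_1$. The limiting scores are $0$ and $\rho\varphi'(p_2)+(1-\alpha\rho)\Phi(p_2)$, with $\Phi(p_2)<0$. If $\alpha\rho\ne1$, the second score has constant nonzero sign on a band $\{|p_2-1|<\delta\}$. The Bayes decision takes each of its two values on a part of that band of positive measure. The excess risk is therefore bounded away from zero. □
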